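# Smoothing hard thresholding algorithm and the asymptotic global minimum of $\ell_0$ regularized Lipschitz regression with wide random designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study cardinality penalized regression on a Euclidean ball with a Lipschitz loss that may be nonsmooth and nonconvex. The $m\times n$ design has i.i.d. standardized sub-Gaussian entries, $m\ge(\ln n)^6$, $\Lambda=\ln(n/m)$ is large, and the penalty parameter is a fixed multiple of $\Lambda/m$. First, we propose a smoothing hard thresholding (SHT) algorithm that reads each column at most once. Suppose that the response is independent of the design, and that the loss is convex or the design is Gaussian. Then, with high probability, SHT reaches the *global* minimum value up to an additive error $O(\sqrt{\ln\Lambda/\Lambda})$. Second, for responses generated from any bounded signal through Lipschitz links, we determine the global minimum value to the same accuracy by a deterministic variational formula. For Gaussian designs and links with nonvanishing linear correlation, a warm-started SHT algorithm attains this value asymptotically in nearly linear time, provided that the signal entries whose rank is of order $m/\Lambda$ have vanishing energy. Finally, we apply the results to least absolute deviation and censored regression.

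## 1 Introduction

This paper concerns the global solution of

$$
\begin{array}{ll}
\min & F(x):=f(x)+\lambda\|x\|_0,\qquad f(x):=\dfrac1m\displaystyle\sum_{i=1}^m\ell(A_ix,b_i),\\[2mm]
\text{s.t.} & x\in\mathcal X:=\{x\in\mathbb R^n:\|x\|\le R\},
\end{array}\tag{1.1}
$$

where $A_i$ is the $i$th row of $A\in\mathbb R^{m\times n}$. The main examples are the least absolute deviation (LAD) loss $|z-b|$ and the nonconvex censored loss $|\max\{z,0\}-b|$. We write $F^*$ for the minimum value.

Iterative hard thresholding for smooth losses was developed by Blumensath and Davies [5] and Lu [15]. For nonsmooth convex losses on a box, Bian and Chen [4] gave a smoothing proximal gradient method. Wu, Bian and Xue [22] combined smoothing, extrapolation and hard thresholding, and proved that all accumulation points are local minimizers. For a convex loss, however, minimizing $f$ on *any* support gives a local minimizer. In particular, $x=0$ is always one. The question behind this line of work therefore remains: how close can smoothing and hard thresholding come to $F^*$?

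In the worst case, even approximate minimization is strongly NP-hard [8]. The global guarantees in [1, 23, 24] rest on restricted isometry or restricted curvature. They concern signal recovery, retain an error term, or enlarge the support by a condition number. See [14] for a worst-case barrier to improving that factor.

More is known for random designs and the squared loss. Greedy encoders attain the Gaussian rate–distortion bound [18, 20], and the optimal value has been studied by the replica method [17] and, for binary coefficients, by moment methods [10]. To our knowledge, no polynomial-time method was known to approach $F^*$ for the LAD loss, or for general Lipschitz losses, in the following regime.

- **(A1)** The entries of $A$ are i.i.d. with mean $0$, variance $1$ and $\mathbb Ee^{tA_{11}}\le e^{\kappa t^2/2}$ for all $t$.
- **(A2)** $|\ell(z,b)-\ell(z',b')|\le|z-z'|+|b-b'|$.
- **(A3)** $b_i=\varphi_i(A_ix^\star)$, where $x^\star$ and the 1-Lipschitz functions $\varphi_i$ are deterministic, $\|x^\star\|\le D$ and $\sum_i\varphi_i(0)^2\le D^2m$.
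- **(A4)** $m\ge(\ln n)^6$ and $\lambda=\tau\Lambda/m$, where $\tau>0$ and $\Lambda:=\ln(n/m)$ exceeds a constant depending on $(\tau,R,D,\kappa)$.

If $x^\star=0$, then $b$ is an arbitrary fixed vector with $\|b\|\le D\sqrt m$, and (1.1) is sparse approximation in a random dictionary. By conditioning on independent noise $\xi$, (A3) also covers $b=Ax^\star+\xi$ and $b=\max\{Ax^\star+\xi,0\}$. At the scale (A4), supports of size about $m/\Lambda$ change both terms of $F$ by a constant amount.

Our results are expressed through one smoothing function. For $g\sim N(0,1)$, put

$$
\tilde\ell(z,b,\mu):=-\tau\ln\mathbb E\,e^{-\ell(z+\sqrt\mu g,\,b)/\tau},\qquad
\tilde f(x,\mu):=\frac1m\sum_{i=1}^m\tilde\ell(A_ix,b_i,\mu).\tag{1.2}
$$

Let $\bar f(x,\mu):=\mathbb E\tilde f(x,\mu)$, and define the deterministic numbers

$$
\Psi:=\min_{\mu\ge0,\ \|y\|^2+\mu\le R^2}\big\{\bar f(y,\mu)+\lambda\|y\|_0\big\},\qquad
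\varepsilon:=\sqrt{\frac{\ln\Lambda}{\Lambda}}.\tag{1.3}
$$

Under (A1)–(A4), we prove that the following hold with high probability.

1. If $x^\star=0$, and the loss is convex or $A$ is Gaussian, then $\lceil\Lambda\rceil$ smoothing and thresholding steps give a point with $F(x)\le F^*+O(\varepsilon)$, in one pass over $A$ (Theorem 2.1).
2. For every loss, design and signal allowed by (A1)–(A4), $F^*=\Psi+O(\varepsilon)$ (Theorem 3.1).
3. For Gaussian $A$ and $\Lambda\to\infty$, a warm-started version reaches $F^*+o(1)$ in nearly linear time. This requires that $b$ be correlated with $Ax^\star$ and that the signal entries of rank about $m/\Lambda$ have vanishing energy (Theorem 3.2).

The mechanism is as follows. A column selected by thresholding behaves like fresh noise plus a small drift in a direction of our choice. Hence $Ax^k$ follows a controlled diffusion, and the $\ell_0$ penalty becomes its quadratic control cost. The optimal value of this control problem is (1.2). The same expression appears in a first-moment lower bound over all supports, so the two bounds meet.

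Several ingredients are known. The control representation of (1.2) is the Boué–Dupuis formula, with Föllmer's drift as optimizer [6, 13]. The smoothing is the Cole–Hopf, or local entropy, smoothing of [7], and $\tilde f(0,\mu)$ occurs in the theory of random codebooks [9]. Montanari and Zhou [16] use stochastic control to describe algorithms for dense projection problems. Ohayon et al. [19] steer diffusion models by choosing the best-correlated vector from a Gaussian codebook. Our contribution is to show that this mechanism attains the global minimum of (1.1) asymptotically.

**Contents.** Section 2 develops the smoothing function, states the SHT algorithm and proves the matching bounds for an independent response. Section 3 treats a planted signal. Section 4 contains examples, and Section 5 concludes.

**Notations.** Assumptions (A1)–(A4) are in force throughout. Positive constants $c,C$, and those hidden in $O(\cdot)$, depend only on $(\tau,R,D,\kappa)$ and may change between lines. The $j$th column of $A$ is $a^j$. The vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere, and $P_{\mathcal X}$ is the projection onto $\mathcal X$. We set

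$$
s:=\lceil m/\Lambda\rceil,\quad K:=\lceil\Lambda\rceil,\quad \theta:=\sqrt{2\Lambda-10\ln\Lambda},\quad \mathcal M:=\Lambda^{-1}\mathbb Z\cap[0,R^2].
$$

Note that $m\ge\Lambda^6$ and $\Lambda\le\theta^2\le2\Lambda$. Running times count real arithmetic operations and evaluations of $\ell$, $\tilde\ell$ and $\partial_z\tilde\ell$. The last two are one-dimensional Gaussian integrals, with closed forms for piecewise linear losses.

## 2 Numerical algorithm and its global analysis

### 2.1 Smoothing function and basic estimates

For a 1-Lipschitz function $h:\mathbb R\to\mathbb R$, define
$$\tilde h(z,\mu):=-\tau\ln\mathbb Ee^{-h(z+\sqrt\mu g)/\tau}.$$
Primes denote derivatives in $z$. All smoothing parameters lie in $[0,R^2]$.

**Lemma 2.1.** *The function $\tilde h$ has the following properties.*

(i) *The map $h\mapsto\tilde h(\cdot,\mu)$ does not increase uniform distances, and it preserves convexity and the 1-Lipschitz property. Moreover,*
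$$
\tilde h(z,\mu+\delta)=-\tau\ln\mathbb Ee^{-\tilde h(z+\sqrt\delta g,\mu)/\tau}\le\mathbb E\tilde h(z+\sqrt\delta g,\mu).\tag{2.1}
$$

(ii) $|\tilde h(z,\mu+\delta)-\tilde h(z,\mu)|\le C\sqrt\delta$.

(iii) *For $\mu>0$, we have $\partial_\mu\tilde h=\frac12\tilde h''-\frac1{2\tau}(\tilde h')^2$ and $|\tilde h''|\le C/\sqrt\mu$.*

*Proof.* (i) The map is monotone and commutes with translations and with the addition of constants. This gives the statements on distances and Lipschitz constants. Convexity is preserved because a convolution of log-concave functions is log-concave. Relation (2.1) follows by adding independent Gaussians and applying Jensen's inequality.

(ii) By (i), the difference is at most $\tau\ln\mathbb Ee^{\sqrt\delta|g|/\tau}\le C\sqrt\delta$.

(iii) The function $e^{-\tilde h/\tau}$ solves the heat equation, which gives the identity. Let $\mathbb E_*$ be the expectation over $g$ with weight proportional to $e^{-h(z+\sqrt\mu g)/\tau}$. Differentiation gives
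$$
\tilde h'=\mathbb E_*h'(z+\sqrt\mu g),\qquad \tilde h''=\mu^{-1/2}\operatorname{Cov}_*\big(h'(z+\sqrt\mu g),g\big).\tag{2.2}
$$
Integration by parts gives $\mathbb E_*g^2=1-(\sqrt\mu/\tau)\mathbb E_*[gh']$. Since $|h'|\le1$, it follows that
$$
(\mathbb E_*g^2)^{1/2}\le1+\sqrt\mu/\tau.\tag{2.3}
$$
Together, (2.2) and (2.3) prove the bound. ∎

The next lemma shows that a noisy gradient step pays for its own quadratic cost, provided that $\mu$ is reduced by the variance of the noise.

**Lemma 2.2.** *Let $0<\delta\le\mu$ and $p=\tilde h'(z,\mu)$. Then*
$$
\mathbb E\tilde h\Big(z-\frac{\delta p}{\tau}+\sqrt\delta g,\ \mu-\delta\Big)+\frac{\delta p^2}{2\tau}\le\tilde h(z,\mu)+\frac{C\delta^2}{\mu}.
$$

*Proof.* Put $Z_t=z-tp/\tau+\sqrt t\,g$ and $\phi(t)=\mathbb E\tilde h(Z_t,\mu-t)+tp^2/(2\tau)$. This function is continuous on $[0,\delta]$. By Gaussian integration by parts and Lemma 2.1(iii), for $0<t<\delta$,
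$$
\phi'(t)=\frac1{2\tau}\mathbb E\big(\tilde h'(Z_t,\mu-t)-p\big)^2\le\frac2\tau .
$$
This suffices if $\mu\le2\delta$.

Otherwise $\mu-t\ge\mu/2$. Apply (2.2) and (2.3) to the function $\tilde h(\cdot,\mu-t)$ with smoothing parameter $t$. They show that $p$ is an average of $\tilde h'(z+\sqrt t\,g',\mu-t)$ under a law with $\mathbb E_*|g'|\le C$. Lemma 2.1(iii) then gives
$$|\tilde h'(Z_t,\mu-t)-p|\le C\sqrt{t/\mu}\,(1+|g|).$$
Thus $\phi'(t)\le C\delta/\mu$, and integration completes the proof. ∎

We use standard facts on sub-Gaussian variables [21, Chapter 2] and the Berry–Esseen theorem [12]. We also use the mean central limit theorem [11]. It states that if $X_j$ are independent and centered, with $\sum_j\mathbb EX_j^2=\sigma^2>0$, then the 1-Wasserstein distance satisfies
$$
W_1\Big(\sum_jX_j,\ \sigma g\Big)\le\sigma^{-2}\sum_j\mathbb E|X_j|^3.\tag{2.4}
$$

A fixed $m\times s$ submatrix of $A$ has norm at most $C(\sqrt m+\sqrt s+t)$ with probability at least $1-2e^{-t^2}$, where $C$ depends only on $\kappa$ [21, Theorem 4.4.5]. Also $\ln\binom ns\le2m$. Hence there is an event $\mathcal E$, of probability at least $1-e^{-m}$, on which all these submatrices and the vector $b$ have norm at most $C\sqrt m$. Splitting a support into pieces of size $s$, we obtain on $\mathcal E$
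$$
|\tilde f(x,\mu)-\tilde f(x',\mu)|\le\frac{\|A(x-x')\|}{\sqrt m}\le C\Big\lceil\frac{\|x-x'\|_0}{s}\Big\rceil^{1/2}\|x-x'\|.\tag{2.5}
$$

Since $\lambda s\ge\tau$, the penalty grows linearly in $\|x\|_0/s$, whereas (2.5) grows like its square root. We can therefore fix an integer $\bar s\le Cs$ such that, on $\mathcal E$, every $x\in\mathcal X$ with $F(x)\le F(0)$ has $\|x\|_0\le\bar s$. We also require
$$\bar s\ge\max\{s,\ R/\lambda,\ R^2m/(\tau^2\Lambda)\}.$$
Because $|\bar f(y,\mu)-\bar f(y',\mu)|\le\|y-y'\|$, every minimizer in (1.3) has at most $\bar s$ nonzero entries as well.

### 2.2 Smoothing hard thresholding (SHT) algorithm

We state the algorithm for general 1-Lipschitz functions $h_1,\dots,h_m$. For problem (1.1), take $h_i=\ell(\cdot,b_i)$.

> **Algorithm 1: SHT algorithm**
>
> **Initialization.** Take $\mu_0\in[0,R^2]$ and fixed disjoint index sets $J_0,\dots,J_{K-1}$, each of size at least $n/\Lambda^4$. Set $x^0=0$ and $\delta=\mu_0/K$. If $\mu_0=0$, output $0$.
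>
> **For** $k=0,\dots,K-1$:
>
> **Step 1.** Compute $p_i^k=\tilde h_i'(A_ix^k,\mu_k)$ for all $i$. Set $q^k=p^k$ if $\|p^k\|\ge\sqrt m/\Lambda$, and $q^k=\Lambda^{-1}\mathbf 1$ otherwise.
>
> **Step 2.** Set $u^k=-q^k/\|q^k\|$, $c_k=\tau\theta/\|q^k\|$ and $\nu_k=\lfloor\delta/c_k^2\rfloor$.
>
> **Step 3.** Let $S_k$ consist of the first $\nu_k$ indices $j\in J_k$ with $\langle a^j,u^k\rangle\ge\theta$, or of all such indices if there are fewer. Set $x^{k+1}=x^k+c_k\mathbf 1_{S_k}$.
>
> **Step 4.** Set $\mu_{k+1}=\mu_k-\delta$.
>
> **Output** $x^K$.

When $q^k=p^k$, the test in Step 3 reads $-c_k\partial_j\tilde f(x^k,\mu_k)\ge\tau\theta^2/m\approx2\lambda$. It is thus a hard threshold on the gradient of the smoothed loss. Each column is tested at most once, so the total cost is $O(mn)$.

Since $\sqrt m/\Lambda\le\|q^k\|\le\sqrt m$ and the blocks are disjoint, the output always satisfies
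$$
\|x^K\|^2\le\mu_0,\qquad \|x^K\|_0\le\sum_k\nu_k\le\bar s,\qquad 0\le x_j^K\le\bar c:=\tau\sqrt{2\Lambda^3/m}.\tag{2.6}
$$
We also have $c_k\le\bar c\le C\Lambda^{-3/2}$ and $\|u^k\|_\infty\le\Lambda/\sqrt m\le\Lambda^{-2}$.

### 2.3 Global optimality analysis

#### 2.3.1 The value reached by the algorithm

We first compare a selected column with a vector that has independent entries.

**Lemma 2.3.** *Let $a$ be a column of $A$, and let $\|u\|=1$ and $\|u\|_\infty\le\Lambda^{-2}$. Let $\mathbb Q_u$ have density proportional to $e^{\theta\langle a,u\rangle}$ with respect to the law of $a$.*

(i) *Under $\mathbb Q_u$, the entries $a_i$ are independent and uniformly sub-Gaussian, with mean $\theta u_i+O(\theta^2u_i^2)$ and variance $1+O(\theta|u_i|)$.*

(ii) *We have $\mathbb P(\langle a,u\rangle\ge\theta)\ge c\,e^{-\theta^2/2}/\theta$. The law of $a$ conditioned on this event has density at most $C\theta$ with respect to $\mathbb Q_u$.*

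*Proof.* (i) The density factorizes. Since $\theta|u_i|\le1$, its $i$th factor is at most $e^{|a_i|}$, which gives uniform sub-Gaussian bounds. The function $\phi(t)=\ln\mathbb Ee^{tA_{11}}$ satisfies $\phi(0)=\phi'(0)=0$, $\phi''(0)=1$ and $|\phi'''|\le C$ on $[-1,1]$. The mean and variance in question are $\phi'(\theta u_i)$ and $\phi''(\theta u_i)$.

(ii) Put $X=\langle a,u\rangle$ and $M=\mathbb Ee^{\theta X}$. Then
$$\ln M=\theta^2/2+O(\theta^3\|u\|_\infty)=\theta^2/2+O(1).$$
Under $\mathbb Q_u$, the variable $X$ has mean $\theta+O(1/\Lambda)$ and variance $1+O(1/\Lambda)$. The third absolute central moments of its summands add up to $O(\Lambda^{-2})$. By the Berry–Esseen theorem,
$$
\mathbb Q_u(\theta\le X\le\theta+1/\theta)=\mathbb P(0\le g\le1/\theta)+O(1/\Lambda)\ge c/\theta .
$$
Hence $\mathbb P(X\ge\theta)\ge cMe^{-\theta^2}/\theta$, which is the first claim. The conditional density is $\mathbf 1_{\{X\ge\theta\}}Me^{-\theta X}/\mathbb P(X\ge\theta)\le C\theta$. ∎

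**Proposition 2.1.** *Let $h_1,\dots,h_m$ and $\mu_0$ be deterministic. With probability at least $1-e^{-m/\Lambda}$,*
$$
\frac1m\sum_ih_i(A_ix^K)+\lambda\|x^K\|_0\le\frac1m\sum_i\tilde h_i(0,\mu_0)+C\varepsilon.\tag{2.7}
$$

*Proof.* Assume $\mu_0>0$ and introduce the energy
$$
H_k:=\frac1m\sum_i\tilde h_i(A_ix^k,\mu_k)+\lambda\|x^k\|_0 .
$$
We must show that $H_K\le H_0+C\varepsilon$.

*Step 1: enough columns pass the test.* The columns in $J_k$ are independent of the earlier iterations. By Lemma 2.3(ii), the number that pass is conditionally binomial with mean at least
$$
\frac n{\Lambda^4}\cdot\frac c\theta\cdot\frac{m\Lambda^5}{n}\ge2m .
$$
It is therefore at least $m\ge\nu_k$, except with probability $e^{-m/4}$.

Append infinitely many independent virtual columns to each block, so that exactly $\nu_k$ columns are always selected. This changes the run with probability at most $Ke^{-m/4}$. In the modified run, given the past, the selected columns are i.i.d. with the conditional law of Lemma 2.3(ii).

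*Step 2: change of measure.* Let $\mathbb Q$ be the law of the run in which the $\nu_k$ selected columns are instead drawn independently from $\mathbb Q_{u^k}$. By Lemma 2.3(ii) and (2.6), the modified run has density at most
$$
(C\theta)^{\bar s}\le e^{Cm\varepsilon^2}\tag{2.8}
$$
with respect to $\mathbb Q$.

*Step 3: one iteration under $\mathbb Q$.* Given the past, the increments $W_i=A_i(x^{k+1}-x^k)$ are independent over $i$. We have $\theta u_i^k=-c_kq_i^k/\tau$ and $0\le\delta-\nu_kc_k^2\le c_k^2$. By Lemma 2.3(i), $W_i$ has mean $-\delta q_i^k/\tau+O(c_k)$ and standard deviation $\sqrt\delta+O(c_k)$. Hence (2.4) shows that its law is within Wasserstein distance $Cc_k$ of $N(-\delta q_i^k/\tau,\delta)$. This also holds if $\nu_k=0$, because then $\delta\le c_k^2$.

Since $\|q^k-p^k\|_1\le2m/\Lambda$, Lemma 2.2 gives
$$
\mathbb E_{\mathbb Q}\Big[\frac1m\sum_i\tilde h_i(A_ix^{k+1},\mu_{k+1})\,\Big|\,\text{past}\Big]
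\le\frac1m\sum_i\tilde h_i(A_ix^k,\mu_k)-\frac{\delta\|p^k\|^2}{2\tau m}+C\Big(\frac{\delta^2}{\mu_k}+c_k+\frac\delta\Lambda\Big).
$$
The penalty increases by
$$
\lambda\nu_k\le\frac{2\Lambda}{\theta^2}\cdot\frac{\delta\|q^k\|^2}{2\tau m}\le\frac{\delta\|p^k\|^2}{2\tau m}+C\delta\varepsilon^2 .
$$
The terms containing $\|p^k\|^2$ cancel. As $\mu_k=(K-k)\delta$, we obtain
$$
\sum_{k<K}\mathbb E_{\mathbb Q}[H_{k+1}-H_k\mid\text{past}]\le C\Big(\frac{\ln K}K+K\bar c+\varepsilon^2\Big)\le C\varepsilon.\tag{2.9}
$$

*Step 4: fluctuations.* Given the past, $W_i$ minus its mean is sub-Gaussian with variance proxy $C\delta$. The same holds for a centered 1-Lipschitz function of $W_i$. Since $\nu_k$ is determined by the past, the martingale difference $H_{k+1}-\mathbb E_{\mathbb Q}[H_{k+1}\mid\text{past}]$ has conditional variance proxy $C\delta/m$.

The sum of these differences exceeds $t\varepsilon$ with $\mathbb Q$-probability at most $e^{-ct^2m\varepsilon^2}$. For a large constant $t$, (2.8) bounds the corresponding probability for the modified run by $e^{-m\varepsilon^2}$. Combining this with (2.9) and Step 1 proves (2.7). ∎

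#### 2.3.2 A lower bound over all supports

The estimates in this part allow any signal $x^\star$. For each $S$ with $|S|\le\bar s$, fix a $\Lambda^{-1}$-net $\mathcal N_S$ of $\{x\in\mathcal X:\operatorname{supp}x\subseteq S\}$ with
$$|\mathcal N_S|\le(1+2R\Lambda)^{\bar s}\le e^{Cm\varepsilon^2}.$$

**Lemma 2.4.** *Let $\mathcal S$ be a deterministic family of sets of size at most $\bar s$. With probability at least $1-2e^{-m/\Lambda}$,*
$$
|\tilde f(y,\mu)-\bar f(y,\mu)|\le C\big(\varepsilon+\sqrt{\ln|\mathcal S|/m}\big)
$$
*for all $\mu\in[0,R^2]$ and all $y\in\mathcal X$ supported in a member of $\mathcal S$.*

*Proof.* For fixed $(y,\mu)$, the summands of $\tilde f$ are independent. Each differs from a constant by at most $|A_iy|+|A_ix^\star|$. A deviation larger than $t$ thus has probability at most $2e^{-cmt^2}$. Take a union bound over $y\in\bigcup_{S\in\mathcal S}\mathcal N_S$ and $\mu\in\mathcal M$. Then extend to all $(y,\mu)$ by (2.5) and Lemma 2.1(ii). ∎

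**Proposition 2.2.** *With probability at least $1-Ce^{-m/\Lambda}$, we have $F^*\ge\Psi-C\varepsilon$.*

*Proof.* *Step 1: an exponential moment.* Let $\|v\|\le R$ and $\|v\|_\infty\le1/\Lambda$, and let $h$ be 1-Lipschitz. We claim that
$$
\mathbb Ee^{-h(A_iv)/\tau}\le(1+C\Lambda^{-1/2})\,e^{-\tilde h(0,\|v\|^2)/\tau}.\tag{2.10}
$$
We may assume $h(0)=0$. By (2.4), we can couple $X=A_iv$ and $Y=\|v\|g$ so that $\mathbb E|X-Y|\le C/\Lambda$. The Cauchy–Schwarz inequality and the sub-Gaussian tails give
$$
\mathbb E\big|e^{-h(X)/\tau}-e^{-h(Y)/\tau}\big|\le\tau^{-1}\mathbb E\big[|X-Y|e^{(|X|+|Y|)/\tau}\big]\le C(\mathbb E|X-Y|)^{1/2}.
$$
Since $\mathbb Ee^{-h(Y)/\tau}\ge e^{-R/\tau}$, the claim follows.

*Step 2: separating the signal.* Let $J$ index the $m$ largest entries of $x^\star$ in absolute value. Then $|x^\star_j|\le D/\sqrt m$ outside $J$.

For $x\in\mathcal N_S$, let $T=\{j\in S\setminus J:|x_j|\le1/\Lambda\}$. Put $v=x_T$, $y=x-v$ and $b_i'=\varphi_i(A_ix^\star_{T^c})$, and define
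$$
Y_{S,x}:=\exp\Big(-\frac1\tau\sum_i\big[\ell(A_ix,b_i')-\tilde\ell(A_iy,b_i',\|v\|^2)\big]\Big).
$$
Both $Ay$ and $b'$ are determined by the columns outside $T$. Conditioning on those columns and applying (2.10) to each row gives $\mathbb EY_{S,x}\le e^{Cm\varepsilon}$.

*Step 3: a weighted union bound.* Since $\binom nke^{-k\Lambda}\le m^k/k!$,
$$
\sum_{|S|\le\bar s}e^{-\Lambda|S\setminus J|}\le\Big(\sum_{k\le\bar s}\frac{m^k}{k!}\Big)^2\le\Big(\frac{em}{\bar s}\Big)^{2\bar s}\le e^{Cm\varepsilon^2}.
$$
By Markov's inequality, with probability at least $1-e^{-m/\Lambda}$,
$$\sum_S\sum_{x\in\mathcal N_S}e^{-\Lambda|S\setminus J|}Y_{S,x}\le e^{Cm\varepsilon}.$$
Each term then obeys the same bound.

On $\mathcal E$, (2.5) gives $\|b-b'\|/\sqrt m\le C\|x_T^\star\|\le C\sqrt{\bar s/m}\le C\varepsilon$. Taking logarithms and replacing $b'$ by $b$, we find for all $S$ and $x\in\mathcal N_S$ that
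$$
f(x)+\lambda|S\setminus J|\ge\tilde f(y,\|v\|^2)-C\varepsilon.\tag{2.11}
$$

*Step 4: conclusion.* The support of $y$ has at most $\bar s$ elements, of which at most $R^2\Lambda^2$ lie outside $J$. The family $\mathcal S$ of such supports satisfies
$$\ln|\mathcal S|\le Cm\varepsilon^2+C\Lambda^2\ln n\le Cm\varepsilon^2.$$
By Lemma 2.4, we may replace $\tilde f$ by $\bar f$ in (2.11).

Moreover, $\lambda\|y\|_0\le\lambda|S\cap J|+C\Lambda^3/m$ and $\|y\|^2+\|v\|^2\le R^2$. Therefore $f(x)+\lambda|S|\ge\Psi-C\varepsilon$ for every $x\in\mathcal N_S$. On $\mathcal E$, a global minimizer of (1.1) has a support $S$ of size at most $\bar s$. Approximating it in $\mathcal N_S$ and using (2.5) proves the result. ∎

**Theorem 2.1.** *Assume (A1)–(A4) with $x^\star=0$. Suppose that $\ell$ is convex in its first argument or that $A$ is Gaussian. Run the SHT algorithm with $\mu_0\in\arg\min_{\mu\in\mathcal M}\tilde f(0,\mu)$. With probability at least $1-Ce^{-m/\Lambda}$,*
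$$
F(x^K)\le F^*+C\varepsilon\qquad\text{and}\qquad\Big|F^*-\min_{0\le\mu\le R^2}\tilde f(0,\mu)\Big|\le C\varepsilon .
$$
*Both conclusions remain valid if $\mathcal X$ is intersected with any box containing $[0,\bar c]^n$.*

*Proof.* Here $b$, $\tilde f(0,\cdot)$ and $\mu_0$ are deterministic. In the convex case, Lemma 2.1(i) and Jensen's inequality give $\bar f(y,\mu)\ge\tilde f(0,\mu)$. In the Gaussian case, (2.1) gives $\bar f(y,\mu)\ge\tilde f(0,\mu+\|y\|^2)$. In both cases $\Psi=\min_\mu\tilde f(0,\mu)$.

Lemma 2.1(ii) gives $\tilde f(0,\mu_0)\le\Psi+C\varepsilon$. Propositions 2.1 and 2.2 now yield
$$\Psi-C\varepsilon\le F^*\le F(x^K)\le\Psi+C\varepsilon.$$
Adding the box cannot decrease $F^*$, and $x^K$ remains feasible by (2.6). ∎

Since $\bar c\to0$, the theorem covers the boxes $[-1,1]^n$ and $[0,1]^n$ in the normalization (A1).

## 3 The case of a planted signal

Now $b$ depends on $A$, and so will any useful starting point. We remove this dependence by rounding the data and repeating the SHT algorithm on disjoint groups of columns. Fix $B:=\lceil\Lambda^2\rceil$ disjoint groups, each made of $K$ blocks of size at least $n/\Lambda^4$.

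> **Algorithm 2: Warm-started SHT algorithm**
>
> **Initialization.** Take $y$ and $\mu_0\in\mathcal M$ with $\|y\|^2+\mu_0\le R^2$.
>
> **Step 1.** Round $Ay$ and $b$ to nearest points $\bar z,\bar b\in\Lambda^{-1}\mathbb Z^m$.
>
> **Step 2.** On each group, run Algorithm 1 with $\mu_0$ and $h_i(t)=\ell(\bar z_i+t,\bar b_i)$. Denote the outputs by $v^1,\dots,v^B$.
>
> **Output** the point with the smallest value of $F$ among the points $P_{\mathcal X}(y+v^j)$.

The cost is again $O(mn)$.

**Proposition 3.1.** *With probability at least $1-2e^{-m}$, the following holds simultaneously for all inputs $(y,\mu_0)$ with $\|y\|_0\le\bar s$. The output $x$ of Algorithm 2 satisfies*
$$F(x)\le\tilde f(y,\mu_0)+\lambda\|y\|_0+C\varepsilon .$$

*Proof.* On $\mathcal E$, we have $\|Ay\|+\|b\|\le C\sqrt m$. Hence $(\bar z,\bar b,\mu_0)$ belongs to a deterministic set of at most $(C\Lambda)^{2m+1}$ triples.

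For a fixed triple, the $B$ runs are independent. By Proposition 2.1, the probability that at least half of them violate (2.7) is at most
$$2^Be^{-Bm/(2\Lambda)}\le2^Be^{-m\Lambda/2}.$$
Thus, except with probability $e^{-m}$, more than half of the runs succeed for every triple.

Fewer than half of the groups $G$ have $\|y_G\|^2>2R^2/B$. Some successful run therefore uses a group with $\|y_G\|\le\sqrt2R/\Lambda$. Its output $v$ satisfies $\|y+v\|\le R+C/\Lambda$.

Rounding changes each loss and each smoothed loss by at most $1/\Lambda$. Consequently,
$$F(y+v)\le\tilde f(y,\mu_0)+\lambda\|y\|_0+C\varepsilon.$$
Projection onto $\mathcal X$ is a rescaling. By (2.5), it changes this value by at most $C/\Lambda$. ∎

In the usual analysis of smoothing methods, returning from the smoothed objective to $F$ costs an error that grows with the smoothing parameter. Here it costs only $O(\varepsilon)$, even when $\mu_0$ is of constant size.

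**Theorem 3.1.** *Under (A1)–(A4), with probability at least $1-Ce^{-m/\Lambda}$,*
$$|F^*-\Psi|\le C\varepsilon .$$

*Proof.* The lower bound is Proposition 2.2. For the upper bound, take a minimizer $(y,\mu)$ in (1.3). It is deterministic and has $\|y\|_0\le\bar s$. Round $\mu$ down to $\mu_0\in\mathcal M$. Lemma 2.1(ii) and Lemma 2.4, applied to a single support, give $\tilde f(y,\mu_0)+\lambda\|y\|_0\le\Psi+C\varepsilon$. Now apply Proposition 3.1. ∎

For Gaussian designs, (1.3) reduces to a minimization over three scalars. Suppose $x^\star\ne0$ and put $w=x^\star/\|x^\star\|$. Let $\omega_k$ be the Euclidean norm of the $k$ largest entries of $w$ in absolute value, with $\omega_0=0$. For independent standard Gaussians $g,g'$ and $\omega\in[0,1]$, define
$$
P(\alpha,t,\mu):=\frac1m\sum_i\mathbb E\,\tilde\ell\big(\alpha g+tg',\ \varphi_i(\|x^\star\|g),\ \mu\big),
$$
$$
\psi(\omega):=\min_{\mu\ge0,\ r^2+\mu\le R^2}P\big(r\omega,\ r\sqrt{1-\omega^2},\ \mu\big).
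$$

**Lemma 3.1.** *The function $\psi$ is nonincreasing and satisfies $|\psi(\omega)-\psi(\omega')|\le3R|\omega-\omega'|^{1/2}$. If $A$ is Gaussian, then*
$$
\Psi=\min_{0\le k\le\bar s}\{\lambda k+\psi(\omega_k)\}.\tag{3.1}
$$

*Proof.* The continuity bound holds because $P$ is 1-Lipschitz in each of $\alpha$ and $t$.

Suppose that $\alpha^2\le\omega^2(\alpha^2+t^2)$ and $\alpha^2+t^2+\mu\le R^2$. Put $r=\alpha/\omega$, with $r=0$ if $\omega=0$, and $t_0=r\sqrt{1-\omega^2}$. Then $t_0^2\le t^2$, and (2.1) gives
$$
P(\alpha,t,\mu)\ge P(\alpha,t_0,\mu+t^2-t_0^2)\ge\psi(\omega).\tag{3.2}
$$
This proves monotonicity. It also shows that $\psi(0)$ is attained at $r=0$.

For Gaussian $A$, we have $\bar f(y,\mu)=P(\alpha,t,\mu)$ with $\alpha=\langle w,y\rangle$ and $t^2=\|y\|^2-\alpha^2$. If $\|y\|_0=k$, then $|\alpha|\le\omega_k\|y\|$. Hence (3.2) gives the lower bound in (3.1). For the upper bound, take $y$ proportional to the restriction of $w$ to its $k$ largest entries. ∎

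To obtain an algorithm, we choose starting points by thresholding $A^{\mathrm T}b$. For each power of two $k\le s$, let $\hat y^k$ maximize $\langle A^{\mathrm T}b,y\rangle$ over unit vectors with at most $k$ nonzero entries. This amounts to keeping the $k$ largest entries in absolute value and normalizing.

Run Algorithm 2 from every pair $(r\hat y^k,\mu_0)$ with $r\in\Lambda^{-1}\mathbb Z$, $\mu_0\in\mathcal M$ and $r^2+\mu_0\le R^2$. Let $\hat x$ be the best output. The procedure uses neither $x^\star$ nor the links $\varphi_i$, and it costs $O(mn\Lambda^2\ln m)$ operations.

**Theorem 3.2.** *Consider Gaussian instances satisfying (A1)–(A4), with $x^\star\neq0$, with $\tau,R,D$ fixed and with $\Lambda\to\infty$. Suppose that $\gamma:=\mathbb E\langle Aw,b\rangle/m$ stays bounded away from zero, and that*
$$
\omega_s-\omega_{k_0}\to0\quad\text{for some integers }1\le k_0=o(m/\Lambda).\tag{3.3}
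$$
*Then $F(\hat x)-F^*\to0$ in probability.*

*Proof.* Increasing $k_0$ by a factor of at most two, we may take it to be a power of two. Write $\hat y=\hat y^{k_0}$ and $\hat\omega=|\langle w,\hat y\rangle|$. Observe that
$$k_0\ln(en/k_0)=k_0\Lambda+k_0\ln(em/k_0)=o(m).\tag{3.4}$$

Conditioning on $Aw$, which determines $b$, we can write
$$
\frac{A^{\mathrm T}b}m=\gamma'w+\frac{\|b\|}mG,\qquad\gamma'=\frac{\langle Aw,b\rangle-\|b\|\langle w,G\rangle}{m},
$$
where $G\sim N(0,I_n)$ is independent of $Aw$. By (A3), $\|b\|=O_P(\sqrt m)$ and $\langle Aw,b\rangle/m$ has variance $O(1/m)$. Thus $\gamma'=\gamma+o_P(1)$.

The supremum of $|\langle G,y\rangle|$ over unit $k_0$-sparse vectors is $O_P(\sqrt{k_0\ln(en/k_0)})$, which is $o_P(\sqrt m)$ by (3.4). The maximizing property of $\hat y$ therefore gives $\hat\omega\ge\omega_{k_0}-o_P(1)$.

By (3.4) and Lemma 2.4, $\tilde f-\bar f=o_P(1)$ uniformly over $k_0$-sparse points of $\mathcal X$. Also $\lambda k_0\to0$, and restricting $(r,\mu_0)$ to the grid costs $O(\varepsilon)$. Proposition 3.1 and Lemma 3.1 give
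$$F(\hat x)\le\psi(\hat\omega)+o_P(1)\le\psi(\omega_{k_0})+o_P(1).$$

On the other hand, Theorem 3.1 and (3.1) give $F^*\ge\psi(\omega_{\bar s})-o_P(1)$. Since $k\mapsto\omega_k^2$ is concave,
$$
0\le\omega_{\bar s}^2-\omega_{k_0}^2\le\frac{\bar s-k_0}{s-k_0}\,(\omega_s^2-\omega_{k_0}^2)\to0 .
$$
The continuity of $\psi$ completes the proof. ∎

**Remark 3.1.** Condition (3.3) holds whenever $w=w'+w''$ with $\|w'\|_0=o(m/\Lambda)$ and $\|w''\|_\infty^2=o(\Lambda/m)$. Indeed, for $k_0=\max\{1,\|w'\|_0\}$ we have $\omega_s^2-\omega_{k_0}^2\le s\|w''\|_\infty^2$. It thus covers sparse signals, diffuse signals and their sums.

Table 1 collects the results.

**Table 1.** Results under (A1)–(A4).

| Response | Design and loss | $F^*$ up to $O(\varepsilon)$ | Proved algorithmic gap |
|---|---|---|---|
| independent of $A$ | convex loss or Gaussian design | $\min_\mu\tilde f(0,\mu)$ | $O(\varepsilon)$, one pass |
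| any signal | general | $\Psi$ | – |
| any nonzero signal | Gaussian design | $\min_k\{\lambda k+\psi(\omega_k)\}$ | $o(1)$ under the conditions of Theorem 3.2 |

## 4 Examples

The examples in this section are analytical. We need one more estimate.

**Lemma 4.1.** *Let $A$ be Gaussian, $\rho>0$ and $\eta(\rho):=e^{-2\rho-1}/5$. If $\Lambda$ is large in terms of $\rho$, then with probability at least $1-2e^{-m}$,*
$$\|Av\|_1\ge\eta(\rho)\,m\|v\|\qquad\text{whenever }\|v\|_0\le\rho m/\Lambda .$$

*Proof.* Write $\eta=\eta(\rho)$. For a fixed unit vector $v$, the volume of the $\ell_1$ ball gives
$$\mathbb P(\|Av\|_1\le2\eta m)\le(2\pi)^{-m/2}(4\eta m)^m/m!\le(5\eta)^m.$$
On $\mathcal E$, vectors of the stated sparsity satisfy $\|Av\|_1\le C_\rho m\|v\|$. Take an $(\eta/C_\rho)$-net of the unit sphere on each support. For large $\Lambda$, these nets have at most $e^{2\rho m}$ points in total. A union bound and approximation in the nets finish the proof. ∎

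**Example 4.1 (LAD regression).** Let $\ell(z,b)=|z-b|$. With $r=z-b$ and $\Phi$ the standard normal distribution function,
$$
\tilde\ell=-\frac\mu{2\tau}-\tau\ln\Big[e^{-r/\tau}\Phi\Big(\frac r{\sqrt\mu}-\frac{\sqrt\mu}\tau\Big)+e^{r/\tau}\Phi\Big(-\frac r{\sqrt\mu}-\frac{\sqrt\mu}\tau\Big)\Big].
$$

For Gaussian $A$, the ball constraint can be removed. With probability at least $1-e^{-m/2}$ we have $F(0)\le3D$. Any $x\in\mathbb R^n$ with $F(x)\le F(0)$ then satisfies $\|x\|_0\le3Dm/(\tau\Lambda)$ and $\|Ax\|_1\le6Dm$. Lemma 4.1 gives $\|x\|\le R_0:=6D/\eta(3D/\tau)$. With $R=R_0$, Theorems 2.1, 3.1 and 3.2 therefore apply to the minimum over all of $\mathbb R^n$. Theorem 2.1 also applies to the minimum over any box containing $[0,\bar c]^n$.

The gap between local and global optimality can be large. Let $x^\star=0$, $|b_i|=1$ and $R\ge1$. The density of $N(0,\mu)$ at $t$ is at most $1/(|t|\sqrt{2\pi e})$, with equality at $\mu=t^2$. Hence
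$$\max_\mu\mathbb Ee^{-|\sqrt\mu g-1|/\tau}\sim\frac{2\tau}{\sqrt{2\pi e}},\qquad \Psi\sim\tau\ln\frac1\tau\qquad(\tau\downarrow0).$$
For each fixed $\tau$, SHT approaches $\Psi$ as $\Lambda\to\infty$. The local minimizer $x=0$ has value $1$.

**Example 4.2 (Censored regression).** Let $\ell(z,b)=|\max\{z,0\}-b|$ and $b=\max\{Ax^\star+\xi,0\}$, with Gaussian $A$. This loss is nonconvex in $z$ when $b>0$, but it satisfies (A2). Gaussian integration by parts gives
$$\gamma=\frac{\|x^\star\|}m\sum_i\Phi(\xi_i/\|x^\star\|).$$
For i.i.d. symmetric noise of fixed finite variance, independent of $A$, this equals $\|x^\star\|/2+o_P(1)$. If $\|x^\star\|$ stays bounded away from zero and (3.3) holds, Theorem 3.2 gives an asymptotically global solution of (1.1).

**Example 4.3 (The role of condition (3.3)).** Fix $\rho>0$ and take the LAD loss with Gaussian $A$. Let $b=Ax^\star+\xi$, where $\|x^\star\|=1\le R$, $\|x^\star\|_0\le\rho m/\Lambda$ and $\|\xi\|\le\tau\sqrt m$. Then $F^*\le\tau(\rho+1)$.

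Any $x$ with $F(x)\le F^*+\tau$ satisfies $\|x-x^\star\|_0\le(2\rho+2)m/\Lambda$ and $\|A(x-x^\star)\|_1\le\tau(\rho+3)m$. By Lemma 4.1,
$$\|x-x^\star\|\le\tau(\rho+3)/\eta(2\rho+2),$$
which is arbitrarily small for small fixed $\tau$.

An algorithm that approached $F^*$ for all signals would therefore estimate $k$-sparse vectors accurately from about $k\ln(n/m)/\rho$ slightly noisy measurements, for arbitrarily large $\rho$. No polynomial-time method is known to do this, and [2, 10] give evidence of hardness in closely related settings. Successive decoding, for example, needs a fixed constant times $k\ln(n/k)$ measurements for signals with equal nonzero entries [3]. We do not prove a hardness result.

## 5 Conclusions

Under (A1)–(A4), the global minimum value of $\ell_0$ regularized Lipschitz regression is given, up to a vanishing error, by a deterministic problem with a Cole–Hopf smoothed loss. When the response is independent of the design, one pass of smoothing and hard thresholding attains this value for convex losses with sub-Gaussian designs, and for all Lipschitz losses with Gaussian designs. For Gaussian designs, a warm start extends the guarantee to correlated responses whose signal satisfies (3.3).

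The error $\sqrt{\ln\Lambda/\Lambda}$ decreases slowly with $n/m$, and we make no claim about performance at moderate sizes. Exact asymptotics for fixed $n/m$, and the best polynomial-time value when (3.3) fails, remain open.
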